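# Blockwise Missingness without Complete Cases: A Sharp Overlap Threshold for Low-Order Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference from $M$ modalities that are blockwise missing completely at random, when few or no units are complete. The estimating function is assumed to be a sum of terms that each involve at most $k\ge2$ modalities, and to have bounded second moments on partly imputed records. If every $k$ modalities are observed together with probability at least $\lambda$, the target is identified, and for independent modalities its efficiency bound is $O(1/\lambda)$. We prove that under arbitrary dependence there is a threshold at $\lambda_k^\star=(1-1/k)^k$. The worst-case semiparametric efficiency bound, over all $M$ and all such designs, targets and laws, equals $(1-\lambda_k^\star)/(\lambda-\lambda_k^\star)_+$ up to a factor depending only on $k$. Above the threshold, this order is attained by a reweighted version of the RAY estimator of Xu, Testa, Lei and Roeder, with weights from a linear program. At or below it, no estimator is consistent uniformly in $M$. The threshold $1/4$ already governs a single least-squares coefficient for well-conditioned sub-Gaussian data, when no linear model is assumed. For random designs with order $\log M$ datasets, in which each covariate appears in a fraction $p<1/2$ of the datasets and all pairs overlap, the worst-case bound for this coefficient is $M^{\kappa+o(1)}$. The exponent $\kappa$ is explicit and can be arbitrarily close to one.

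**Keywords:** Data integration; Non-monotone missingness; Pairwise deletion; Positivity; Semiparametric efficiency.

## 1 Introduction

Methods that combine blockwise missing data with pre-trained models usually debias the predictions on complete cases. Xu et al. (2025) develop such a method from an inclusion–exclusion decomposition called the Restricted ANOVA hierarchY (RAY), and they require the fraction of complete cases to be bounded away from zero. This requirement becomes harder to meet with every added modality, and split questionnaires can violate it by design (Raghunathan and Grizzle, 1995).

The RAY decomposition itself suggests a weaker requirement. It weights the component belonging to a set $s$ of modalities by the inverse of an "almost-eigenvalue", the probability of observing all of $s$. A covariance or a regression coefficient involves only pairs, so one expects that a constant probability of observing each pair can replace complete cases. We determine when this expectation is correct, for interactions of every order.

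**Target parameter.** The full data are $Z=(X_0,X_1,\dots,X_M)\sim\mathscr P$. The block $X_0$ is always observed and may be empty. The modalities take values in arbitrary spaces and may be arbitrarily dependent. We consider $\theta=\mathbb E[\psi(Z)]$ for a known real function $\psi$. Z-estimation reduces to this case by taking $\psi$ to be the full-data influence function (Remark 3.3).

**Blockwise missing patterns.** We observe $N$ independent copies of $(R,Z_R)$, where $R\subseteq[M]=\{1,\dots,M\}$ and $Z_r=(X_0,(X_j)_{j\in r})$. The law $\pi$ of $R$ is the *design*, and $Q$ is its support. Put
$$\lambda_s=\mathbb P(R\supseteq s),\qquad \underline\lambda_k(\pi)=\min_{|s|\le k}\lambda_s .$$
We call $\underline\lambda_k(\pi)$ the *$k$-wise overlap*.

**Assumption 1.1** (Missing mechanism and interaction order).

(a) $R$ is independent of $Z$ (MCAR).

(b) $\psi$ has *order $k$*: it is a sum of functions, each depending on $X_0$ and at most $k$ other modalities.

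We allow $\pi_{[M]}=0$. With $A_r=\mathbb E[\,\cdot\mid Z_r]$, the efficiency bound in the nonparametric model is the supremum of the Cramér–Rao bounds of one-dimensional submodels (van der Vaart, 2000, Chapter 25):
$$V(\mathscr P,\psi,\pi)=\sup_{g\in L^2(\mathscr P),\ \mathbb E g=0}\ \frac{(\mathbb E[\psi g])^2}{\sum_{r\in Q}\pi_r\,\mathbb E[(A_rg)^2]}. \tag{1}$$
By Cauchy–Schwarz, any observed-data function $\tilde\psi$ with $\mathbb E[\tilde\psi\mid Z]=\psi$ has variance at least $V$.

### 1.1 Related work

**Semiparametric theory and prediction-powered inference.** The efficient estimating function is obtained by inverting $\mathscr M=\sum_r\pi_rA_r$ (Robins et al., 1994; Tsiatis, 2006). Berrett (2024) approximates the inverse by iterated regression. Xu et al. (2025) approximate it in closed form, building on prediction-powered inference (Angelopoulos et al., 2023). Both use complete cases. In the revised version of their paper, Xu et al. (2026, Remark 2) note that a target-specific positivity condition can suffice for identification, but their theory retains complete cases. For independent modalities, the Hoeffding decomposition diagonalizes $\mathscr M$ with eigenvalues $\lambda_s$ (compare Berrett, 2024, Proposition 7). In that case $V\le\mathbb V[\psi]/\underline\lambda_k$, and there is no threshold.

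**Covariance estimation and regression without complete cases.** Cai and Zhang (2016) obtain rates for structured covariance matrices in terms of the smallest pairwise sample size, for linear images of independent variables. Pavez and Ortega (2019) and Park et al. (2020) analyze inverse-probability-weighted covariance estimators under more general missingness. Risebrow and Berrett (2026) find minimax rates for the whole coefficient vector in a well-specified linear model, treating the number of modalities as constant in the blockwise case. Choudhury et al. (2026) study logistic regression with independently missing coordinates. Our question differs from these: we ask whether a scalar target has bounded variance uniformly in the number of modalities, for arbitrary designs and arbitrary dependence.

**Mathematical tools.** The upper bound uses Julia's boundary lemma in its local Dirichlet integral form (see Richter and Sundberg, 1991), the Bernstein and Bakry–Émery method for gradient estimates (Bakry et al., 2014), and a classical comparison of real and complex polynomial norms (see Aron et al., 1993). Becker et al. (2023) prove related dimension-free inequalities for product sets. The lower bound truncates a planted distribution to low degree, an idea familiar from pseudo-calibration (Barak et al., 2019). The failure it exhibits resembles the "invisible spectrum" in norm-controlled inversion (Nikolski, 1999).

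### 1.2 Contributions

For $k\geq 2$, define
$$\lambda_k^\star=\Big(1-\frac1k\Big)^k,\qquad \epsilon_k(\lambda)=\frac{(\lambda-\lambda_k^\star)_+}{1-\lambda_k^\star}. \tag{2}$$
The thresholds $1/4,\ 8/27,\ 81/256,\dots$ increase to $1/e$.

First, we attach to each design a number $\gamma_k(\pi)$, computed by a linear program, that takes over the role of the complete-case fraction. A weighted RAY estimator is unbiased under Assumption 1.1. Its excess variance is at most a constant depending on $k$, times a mean squared imputation error, divided by $\gamma_k(\pi)$ (Theorem 3.2). Neither $M$ nor $|Q|$ enters.

Second, under a second-moment bound on partly imputed records, a $k$-wise overlap of $\lambda$ is worth a complete-case fraction of $\epsilon_k(\lambda)$ in the worst case, up to a factor depending on $k$ (Theorem 3.4). This holds for the efficiency bound and for the minimax risk at every sample size. The lower bounds apply to all estimators.

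Third, the case $k=2$ of this phenomenon occurs for a covariate-adjusted least-squares coefficient with sub-Gaussian data (Theorem 4.1). It also occurs for typical random designs, where we find the exact exponent of the worst-case bound (Theorem 4.2).

### 1.3 Organization and notation

Section 2 explains the constant $1/4$. Section 3 gives the estimator and the threshold, Section 4 treats regression, and Section 5 discusses limitations. Proofs are in Appendix A.

We write $\mathbb V$ for variance, $\mathbb I$ for an indicator, $\mathbf 1_r$ for the indicator vector of $r$, and $D_r=\mathrm{diag}(\mathbf 1_r)$. For a vector $\mu$, put $\mu(r)=\sum_{j\in r}\mu_j$. Norms of matrices and multilinear forms are operator norms. The letters $c,C$ denote positive universal constants. We set $0/0=0$ and $x/0=\infty$ for $x>0$.

## 2 Warm-up example: the variance of a linear score

Let $X\in\mathbb R^M$ have mean zero and covariance $\Sigma$, and let $\theta=a^T\Sigma a$ for a unit vector $a$. Fix the pattern counts, and let $\lambda_{ij}\ge\lambda$ be the fraction of units that record both $i$ and $j$. Pairwise deletion averages
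$$\sum_{i,j\in R}\frac{a_ia_jX_iX_j}{\lambda_{ij}}$$
over the units. For Gaussian data its variance is at most $2\|\Sigma\|^2N^{-1}\sum_{i,j}a_i^2a_j^2/\lambda_{ij}\le2\|\Sigma\|^2/(N\lambda)$. Any constant overlap is then enough.

For a mixture of Gaussians, the component covariances fluctuate from unit to unit. These fluctuations can conceal a change in $\Sigma$ whose restriction to each pattern is small in operator norm. So the relevant question is whether a large change can be small on every pattern.

Let $\Delta$ be symmetric with $\|\Delta\|=1$ and $\Delta a=a$. Then $\Delta\succeq2aa^T-I$, and testing on $D_ra$ gives
$$\|D_r\Delta D_r\|\ge2\|D_ra\|^2-1 .$$
Also $\mathbb E\|D_Ra\|^4=\sum_{i,j}a_i^2a_j^2\lambda_{ij}\ge\lambda$. Hence some pattern sees a change of size at least $2\sqrt\lambda-1$, which is positive when $\lambda>1/4$.

The constant in this argument cannot be improved. For every $\lambda<1/4$ we construct designs and matrices $\Delta$ for which all the norms $\|D_r\Delta D_r\|$ are polynomially small in $M$.

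## 3 Inference without complete cases

### 3.1 The weighted RAY estimator

**Imputation and decomposition.** Let $f_j(X_0)$ be any fixed imputation of $X_j$, such as the output of a pre-trained model or a constant. Let $\mathscr F_r$ be the value of $\psi$ after every $X_j$ with $j\notin r$ is replaced by $f_j(X_0)$. Thus $\mathscr F_r$ is a function of $Z_r$, and $\mathscr F_{[M]}=\psi$. Put
$$\psi_s=\sum_{r\subseteq s}(-1)^{|s|-|r|}\mathscr F_r,\qquad\text{so that}\qquad \mathscr F_r=\sum_{s\subseteq r}\psi_s. \tag{3}$$
Under Assumption 1.1(b), $\psi_s=0$ for $|s|>k$, since each term of $\psi$ is free of some modality in $s$.

**Pattern weights.** Define the *effective complete-case fraction*
$$\gamma_k(\pi)=\max_{h:Q\to[0,1]}\ \min_{j\in[M]}\ \mathbb E\big[h(R)\{1-k\,\mathbb I(j\notin R)\}\big]. \tag{4}$$
This linear program looks for a weighted subsample in which each modality is missing less than a fraction $1/k$ of the time. Let $h$ be a maximizer and put $\lambda_s^h=\mathbb E[h(R)\mathbb I(R\supseteq s)]$.

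**Lemma 3.1.** *For $k\ge2$ and every design,*
$$\gamma_k(\pi)\ \ge\ \max\Big\{\pi_{[M]},\ \ 1-k\max_j\mathbb P(j\notin R),\ \ \epsilon_k\big(\underline\lambda_k(\pi)\big)\Big\}.$$
*Moreover, $\lambda_s^h\ge\gamma_k(\pi)$ whenever $1\le|s|\le k$.*

When $\gamma_k(\pi)>0$, the *weighted RAY estimator* is the sample mean of
$$\psi^h=\psi_\emptyset+h(R)\sum_{s\subseteq R,\ 1\le|s|\le k}\frac{\psi_s}{\lambda_s^h}. \tag{5}$$
With $h\equiv1$, formula (5) is the RAY estimating function of Xu et al. (2025) in imputation mode, with the hierarchy taken over all subsets. With $h=\mathbb I(R=[M])$, it is a prediction-powered correction on the complete cases.

**Theorem 3.2.** *Suppose Assumption 1.1 holds, $\gamma_k(\pi)>0$, and each $\mathscr F_r$ is square integrable. Then $\mathbb E[\psi^h\mid Z]=\psi$ and*
$$\mathbb V[\psi^h]\ \le\ \mathbb V[\psi]+\frac{7\cdot34^k}{\gamma_k(\pi)}\ \max_{r\subseteq[M]}\mathbb E\big[(\mathscr F_r-\mathscr F_\emptyset)^2\big]. \tag{6}$$

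The sum in (5) can have order $M^k$ correlated terms with unequal weights. Bound (6) says that these weights preserve the cancellation present in $\mathscr F_r$. The imputations affect only the last factor, which vanishes when they are exact.

**Remark 3.3.** If $\pi$ is unknown, use the empirical pattern proportions $\hat\pi$ in (4) and (5). Given the patterns, the estimator is unbiased, and its variance is at most $N^{-1}$ times the right side of (6) for $\hat\pi$.

For a Z-estimator whose estimating function has order $k$ at every parameter value, apply (5) to that function. The map $\psi\mapsto\psi^h$ is linear and preserves expectations, so the population equation and its Jacobian do not change. Under the usual regularity conditions, a contrast with full-data influence function $\psi$ then has influence function $\psi^h$.

### 3.2 The overlap threshold

For given $\psi$ and $f=(f_j)$, consider the class of laws
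$$\mathcal P(\psi,f)=\{\mathscr P:\ \mathbb E[\mathscr F_r^2]\le1\text{ for all }r\subseteq[M]\}.$$
It contains every law if $|\psi|\le1$. For $\psi=(a^TZ)^k$ with $\|a\|=1$ and zero imputation, it contains every law with $\sup_{\|v\|\le1}\mathbb E(v^TZ)^{2k}\le1$.

Define the worst-case efficiency bound and minimax risk
$$\mathcal V_k(\lambda)=\sup\ \sup_{\mathscr P\in\mathcal P(\psi,f)}V(\mathscr P,\psi,\pi),\qquad 
\mathcal R_{k,N}(\lambda)=\sup\ \inf_{\hat\theta}\ \sup_{\mathscr P\in\mathcal P(\psi,f)}\mathbb E(\hat\theta-\theta)^2 .$$
The outer suprema run over all $M$, all modality spaces, all designs with $\underline\lambda_k(\pi)\ge\lambda$, all $\psi$ of order $k$ and all $f$.

**Theorem 3.4.** *Let $k\ge2$, $\lambda\in(0,1]$, $N\ge1$ and $C_k=29\cdot34^k$. Under MCAR:*

*(a) (Efficiency bound)*
$$\frac1{\epsilon_k(\lambda)}\ \le\ \mathcal V_k(\lambda)\ \le\ \frac{C_k}{\epsilon_k(\lambda)}.$$
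*In particular, $\mathcal V_k(\lambda)$ is finite if and only if $\lambda>(1-1/k)^k$.*

*(b) (Minimax risk)*
$$\frac1{16}\min\Big\{1,\frac1{N\epsilon_k(\lambda)}\Big\}\ \le\ \mathcal R_{k,N}(\lambda)\ \le\ \min\Big\{1,\frac{C_k}{N\epsilon_k(\lambda)}\Big\}.$$

*(c) (Growth below the threshold) If $\lambda<\lambda_k^\star$, there is a constant $b=b(k,\lambda)>0$ and a sequence of such problems with $M\to\infty$, $|Q|=O(\log M)$ and $V\ge M^{b}$.*

Thus an overlap of $1/e$ suffices at every order, and no smaller constant does. Below the threshold, the almost-eigenvalues $\lambda_s$ can all be bounded away from zero while the information about $\theta$ tends to zero.

## 4 Application to linear regression coefficients

Let $X_0=(Y,T)$ consist of an outcome and an exposure, and let $X=(X_1,\dots,X_M)$ be scalar covariates. With $W=(T,X)$, define $\beta=\mathbb E[WW^T]^{-1}\mathbb E[WY]$. The target is the adjusted exposure coefficient $\beta_1$. No linear model for $\mathbb E[Y\mid W]$ is assumed.

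Let $\mathcal G$ be the class of mean-zero laws with
$$\mathbb E[ZZ^T]\succeq I/4,\qquad \mathbb E\,e^{v^TZ}\le e^{\|v\|^2}\quad\text{for all }v.$$
The full-data influence function is $\psi=e_1^T\mathbb E[WW^T]^{-1}W(Y-W^T\beta)$, which has order two. Put
$$\mathcal V^{\rm reg}(\pi)=\sup_{\mathscr P\in\mathcal G}V(\mathscr P,\psi,\pi).$$
With zero imputation, the weighted RAY estimator solves the normal equations formed from $h$-weighted pairwise moments.

**Theorem 4.1.** *Assume MCAR. For every design with $\gamma_2(\pi)>0$ and every law in $\mathcal G$, the weighted RAY estimator of $\beta_1$ has asymptotic variance at most $C/\gamma_2(\pi)$. For every $\lambda\in(0,1]$,*
$$\frac{c}{(4\lambda-1)_+}\ \le\ \sup_{M,\ \pi:\ \underline\lambda_2(\pi)\ge\lambda}\mathcal V^{\rm reg}(\pi)\ \le\ \frac{C}{(4\lambda-1)_+}.$$
*If $\lambda\le1/4$, then for every $N$ there is a design with pairwise overlap at least $\lambda$ under which every estimator has worst-case mean squared error at least $c$ over $\mathcal G$.*

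The difficult designs need not be chosen adversarially. Take $K$ equally likely datasets, and record each covariate in an independent, uniformly random collection of $m$ of them. Call the resulting design $\pi_K$. Let $H$ be the binary entropy in nats, and for $p<1/2$ put
$$\iota(p)=\int_0^p\log\frac{1-x}{1-p-x}\,dx .$$
For $m=\lfloor pK\rfloor$, two given covariates share no dataset with probability $e^{-K\iota(p)+o(K)}$.

**Theorem 4.2.** *Assume MCAR.*

*(a) If $m>K/2$, then $\mathcal V^{\rm reg}(\pi_K)\le C/(2m/K-1)$ for every $M$.*

*(b) Fix $0<p<1/2$ and $0<\alpha<\iota(p)/2$. Let $m=\lfloor pK\rfloor$, $M=\lceil e^{\alpha K}\rceil$ and $K\to\infty$. For some constant $\lambda>0$, the pairwise overlap is at least $\lambda$ with probability tending to one. Nevertheless, in probability,*
$$\frac{\log\mathcal V^{\rm reg}(\pi_K)}{\log M}\ \longrightarrow\ \kappa=\frac2\alpha\int_0^\tau\log\frac{1-p-x}{p-x}\,dx\ >0,$$
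*where $\tau\in(0,p)$ solves $H(\tau)=\alpha$. Estimator (5) with $h\equiv1$ attains this exponent.*

*(c) If $\alpha=\iota(p)/4$, then $\kappa\to1$ as $p\to0$.*

So with a small constant pairwise overlap, one coefficient can have asymptotic variance $M^{0.99}$, although its full-data variance is bounded.

## 5 Discussion

For targets of order $k$, overlap substitutes for complete cases uniformly in $M$ exactly when it exceeds $(1-1/k)^k$. For a given study, the linear program (4) certifies a variance bound from the pattern frequencies and a moment bound alone.

The results have several limitations.

- They are worst-case statements. Particular designs below the threshold can be benign, and the weighted estimator need not be efficient at a given law.
- We have not optimized $C_k$.
- The imputations in (3) use only the always-observed block.
- For $k\ge3$, the targets in the lower bound are constructed for that purpose. We do not know whether the same threshold holds for $k$th moments of sub-Gaussian vectors.
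- The lower bounds are not claimed for uniformly bounded $\psi$ or for a well-specified linear model.

# Appendix

## A Technical details

### A.1 Proof of Lemma 3.1

The first two bounds follow by taking $h=\mathbb I(R=[M])$ and $h\equiv1$ in (4).

For the third, write the minimum over $j$ as a minimum over probability vectors $\mu$ on $[M]$. The minimax theorem gives
$$\gamma_k(\pi)=\min_\mu\ \mathbb E\big[\{1-k\mu(R^c)\}_+\big].$$
Monotonicity on $[0,1-1/k]$ and convexity on $[1-1/k,1]$ show that
$$x^k\le\lambda_k^\star+(1-\lambda_k^\star)\{1-k(1-x)\}_+\qquad(0\le x\le1).$$
Take $x=\mu(R)$ and use
$$\mathbb E[\mu(R)^k]=\sum_{j_1,\dots,j_k}\mu_{j_1}\cdots\mu_{j_k}\lambda_{\{j_1,\dots,j_k\}}\ge\underline\lambda_k(\pi).$$

Finally, for $1\le|s|\le k$ we have $\mathbb I(R\supseteq s)\ge|s|^{-1}\sum_{j\in s}\{1-k\mathbb I(j\notin R)\}$. Multiply by $h(R)$ and take expectations. □

### A.2 Proof of Theorem 3.2

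We start with a form of Julia's lemma. Inner products are linear in the first argument. The norm of a vector-valued polynomial attains its maximum over the closed unit polydisc on the torus $\mathbb T^M=\{z:|z_j|=1\text{ for all }j\}$.

**Lemma A.1.** *Let $U$ be a polynomial on $\mathbb C^M$ of total degree at most $k$, with values in a complex Hilbert space. Let $a$ maximize $\|U\|$ on $\mathbb T^M$. Then there is a probability vector $\mu$ such that*
$$\|U(a)-U(D_ra)\|^2\le k\,\mu(r^c)\,\|U(a)\|^2\qquad\text{for all }r\subseteq[M].$$

*Proof.* We may assume $\|U(a)\|=1$. Put $b_j=\operatorname{Re}\langle a_j\partial_jU(a),U(a)\rangle$. Moving $a_j$ radially inward cannot increase $\operatorname{Re}\langle U(\cdot),U(a)\rangle$, so $b_j\ge0$. The polynomial $\zeta\mapsto\langle U(\zeta a),U(a)\rangle$ has degree at most $k$ and is bounded by one on the unit disc. By Bernstein's inequality its derivative at $1$ has modulus at most $k$, so $\sum_jb_j\le k$. Choose a probability vector $\mu$ with $k\mu_j\ge b_j$ for all $j$.

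Fix $r$. Put $g(\zeta)=U(D_ra+\zeta D_{r^c}a)$ and write $\langle g(\zeta),g(1)\rangle=\sum_nc_n\zeta^n$. Then
$$\sum_nc_n=1,\qquad \sum_nn\operatorname{Re}c_n=\sum_{j\notin r}b_j.$$
Since $\|g\|\le1$ on the unit circle,
$$\tfrac12\sum_\pm\|g(1)-g(e^{\pm ix})\|^2\le2\sum_n\operatorname{Re}c_n\,(1-\cos nx).$$
The quotient $(g(1)-g(\zeta))/(1-\zeta)$ is a polynomial, so its squared norm at zero is at most its mean squared norm on the circle. Now $|1-e^{ix}|^2=2(1-\cos x)$, and $(1-\cos nx)/(1-\cos x)$ has mean $n$. Hence
$$\|g(1)-g(0)\|^2\le\sum_nn\operatorname{Re}c_n\le k\mu(r^c).\qquad\square$$

*Proof of Theorem 3.2.* The identity $\mathbb E[\psi^h\mid Z]=\psi$ follows from MCAR, (3) and the definition of $\lambda^h_s$.

Write $\gamma=\gamma_k(\pi)$ and $\sigma^2=\max_r\mathbb E(\mathscr F_r-\mathscr F_\emptyset)^2$. With $z^s=\prod_{j\in s}z_j$, consider the polynomial
$$F(z)=\sum_{1\le|s|\le k}\psi_s\,z^s$$
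with values in complex $L^2(\mathscr P)$. It satisfies $F(\mathbf 1_r)=\mathscr F_r-\mathscr F_\emptyset$.

*Step 1: a bound on the torus.* By multilinearity, $\|F\|\le\sigma$ on $[0,1]^M$. Let $\varrho=3+\sqrt8$. For real $x_1,\dots,x_M$ put
$$z_j(\zeta)=\tfrac12+\tfrac14\big(e^{ix_j}/\zeta+\zeta e^{-ix_j}\big).$$
Then $\zeta^kF(z(\zeta))$ is a polynomial in $\zeta$. It is bounded by $\sigma$ on $|\zeta|=1$, where $z(\zeta)\in[0,1]^M$. Therefore $\|F(z(1/\varrho))\|\le\varrho^k\sigma$.

As $x_j$ varies, $z_j(1/\varrho)$ traces the ellipse $|z|+|z-1|=3$, which encloses the unit disc. The maximum principle in each variable gives
$$\max_{\mathbb T^M}\|F\|^2\le\varrho^{2k}\sigma^2\le34^k\sigma^2. \tag{7}$$

*Step 2: an inequality at a maximizer.* For a Hilbert-valued polynomial $U$, define
$$(\Lambda U)(z)=\sum_{r\in Q}\pi_rh(r)U(D_rz),\qquad(\nabla U)(z)=\Big(\sqrt{\pi_rh(r)}\,U(D_rz)\Big)_{r\in Q}.$$
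The second polynomial takes values in a direct sum of Hilbert spaces. The two operations commute, do not raise the degree, and satisfy $\Lambda z^s=\lambda_s^hz^s$.

Let $U$ have degree at most $k$, and let $a$ maximize $\|U\|$ on $\mathbb T^M$. Expanding the square in Lemma A.1 gives
$$2\operatorname{Re}\langle U(D_ra),U(a)\rangle\ge\{1-k\mu(r^c)\}\|U(a)\|^2+\|U(D_ra)\|^2 .$$
Multiply by $\pi_rh(r)$ and sum over $r$. By (4),
$$2\operatorname{Re}\langle\Lambda U(a),U(a)\rangle\ge\gamma\|U(a)\|^2+\|\nabla U(a)\|^2. \tag{8}$$

*Step 3: a semigroup estimate.* For $t\ge0$, let
$$G_t(z)=\sum_{1\le|s|\le k}e^{-t\lambda_s^h}\psi_sz^s,\qquad U_t=(G_t,\sqrt t\,\nabla G_t).$$
The function $\|U_t(a)\|^2=\|G_t(a)\|^2+t\|\nabla G_t(a)\|^2$ is smooth in $(t,a)$. Since $\partial_tG_t=-\Lambda G_t$,
$$\partial_t\|U_t(a)\|^2=-2\operatorname{Re}\langle\Lambda U_t(a),U_t(a)\rangle+\|\nabla G_t(a)\|^2 .$$
Also $\|\nabla U_t(a)\|\ge\|\nabla G_t(a)\|$. So by (8), this derivative is at most $-\gamma\|U_t(a)\|^2$ at every maximizer $a$ of $\|U_t\|$.

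The function $t\mapsto\max_{\mathbb T^M}\|U_t\|^2$ is locally Lipschitz. By Danskin's theorem, its right derivative is the largest of the derivatives at the maximizers. Together with (7), this gives
$$\max_{\mathbb T^M}\|U_t\|^2\le e^{-\gamma t}34^k\sigma^2,\qquad\text{so}\qquad\|\nabla G_t(\mathbf 1)\|\le t^{-1/2}e^{-\gamma t/2}34^{k/2}\sigma .$$

*Step 4: integration.* Let $G=\int_0^\infty G_t\,dt=\sum_{1\le|s|\le k}\psi_sz^s/\lambda_s^h$. Then $\psi^h-\psi_\emptyset=h(R)G(\mathbf 1_R)$. Since $h^2\le h$,
$$\mathbb E(\psi^h-\psi_\emptyset)^2\le\|\nabla G(\mathbf 1)\|^2\le34^k\sigma^2\Big(\int_0^\infty t^{-1/2}e^{-\gamma t/2}\,dt\Big)^2\le\frac{7\cdot34^k\sigma^2}\gamma .$$
Finally, $\mathbb V[\psi^h]=\mathbb V[\psi]+\mathbb E\,\mathbb V[\psi^h\mid Z]\le\mathbb V[\psi]+\mathbb E(\psi^h-\psi_\emptyset)^2$. □

### A.3 Multilinear forms that are small on every pattern

Describe $K$ datasets by vectors $B_1,\dots,B_M\in\{0,1\}^K$. Dataset $\omega\in[K]$ has pattern $r_\omega=\{j:B_{j\omega}=1\}$.

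The construction starts from a form supported on $k$-tuples in $\{0,1\}^K$ that share no dataset. A random design contains no such tuple. However, it approximately preserves the inner products of low-degree polynomials, and this is enough to transfer the form to the design.

In this subsection, $\mathbb R^M$ carries the norm $(M^{-1}\sum_jx_j^2)^{1/2}$. For a probability measure $\nu$ on $\{0,1\}^K$, let $\mathcal E_d\subseteq L^2(\nu)$ be the real polynomials of degree at most $d$ in the coordinates $b_1,\dots,b_K$. Let $\Pi$ be the orthogonal projection onto $\mathcal E_d$.

**Lemma A.2.** *Let $\mathcal W$ be a symmetric $k$-linear form on $L^2(\nu)$ such that, for all $g_1,\dots,g_k$ and all $\omega$,*

*(i) $\|\mathcal W\|=\mathcal W(1,\dots,1)=1$;*

*(ii) $\mathcal W(b_\omega g_1,\dots,b_\omega g_k)=0$;*

*(iii) $|\mathcal W(g_1,\dots,g_k)-\mathcal W(\Pi g_1,\dots,\Pi g_k)|\le\eta\prod_\ell\|g_\ell\|$.*

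*Suppose that $B_1,\dots,B_M$ lie in the support of $\nu$ and that*
$$\Big|\frac1M\sum_jg(B_j)^2-\|g\|^2\Big|\le\delta\|g\|^2\qquad\text{for all }g\in\mathcal E_{d+1}. \tag{9}$$
*Then there is a symmetric $k$-linear form $\Delta$ on $\mathbb R^M$ with $\|\Delta\|\le1$ and $\Delta(\mathbf 1,\dots,\mathbf 1)\ge1-2k\delta$. For each $\omega$, its restriction to vectors supported on $r_\omega$ has norm at most $\eta$.*

*Proof.* Define $J:\mathbb R^M\to\mathcal E_{d+1}$ by
$$\langle Jx,g\rangle=\frac1{(1+\delta)M}\sum_jx_jg(B_j)\qquad(g\in\mathcal E_{d+1}).$$
By (9), $\|J\|\le1$. A symmetric bilinear form has the same norm as its quadratic form, so (9) also gives $\|(1+\delta)J\mathbf 1-1\|\le\delta$. Hence $\|\Pi J\mathbf 1-1\|\le2\delta$.

Put $\Delta(x_1,\dots,x_k)=\mathcal W(\Pi Jx_1,\dots,\Pi Jx_k)$. Then $\|\Delta\|\le1$. Replacing the arguments $\Pi J\mathbf 1$ by $1$ one at a time gives $\Delta(\mathbf 1,\dots,\mathbf 1)\ge1-2k\delta$.

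Let $x$ be supported on $r_\omega$, and let $g\in\mathcal E_d$. Then $b_\omega g\in\mathcal E_{d+1}$, and it agrees with $g$ at every $B_j$ with $x_j\ne0$. Therefore $\langle Jx,g\rangle=\langle b_\omega Jx,g\rangle$, that is, $\Pi Jx=\Pi(b_\omega Jx)$. Apply (ii) and (iii) to the functions $b_\omega Jx_\ell$. □

**Lemma A.3.** *Fix $k\ge2$ and $0<\lambda_0<\lambda_k^\star$. There are $\alpha,\alpha'>0$ such that the following holds for all large $K$, with $M=\lceil e^{\alpha K}\rceil$. There are patterns $r_1,\dots,r_K$ whose uniform mixture has $k$-wise overlap at least $\lambda_0$, and a form $\Delta$ satisfying the conclusion of Lemma A.2 with $\delta\to0$ and $0<\eta\le e^{-\alpha'K}$.*

*Proof.* Put $p_1=1-1/k$ and choose $p\in(0,p_1)$ with $p^k>\lambda_0$. Let $\nu$ and $\nu_1$ be the product Bernoulli measures on $\{0,1\}^K$ with parameters $p$ and $p_1$.

*The form.* Generate $C_1,\dots,C_k\in\{0,1\}^K$ as follows. Independently for each $\omega$, set one uniformly chosen bit among $C_{1\omega},\dots,C_{k\omega}$ to zero and the others to one. Each $C_\ell$ has law $\nu_1$. We claim that
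$$\Big|\mathbb E\prod_\ell g_\ell(C_\ell)\Big|\le\prod_\ell\|g_\ell\|_{L^2(\nu_1)}. \tag{10}$$
For $K=1$ this is a case of the permanent inequality of Carlen et al. (2006). It also follows from the theorem of Banach (1938) that a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. Indeed, on the diagonal, (10) reads
$$|g(0)g(1)^{k-1}|\le\Big(\tfrac1kg(0)^2+\tfrac{k-1}kg(1)^2\Big)^{k/2},$$
which is the arithmetic–geometric mean inequality. For general $K$, take absolute values, apply this case to the last coordinate, and use induction.

Now keep each one in each $C_\ell$ independently with probability $p/p_1$, and call the result $C'_\ell$. It has law $\nu$. Define
$$\mathcal W(g_1,\dots,g_k)=\mathbb E\prod_\ell g_\ell(C'_\ell).$$
Condition (ii) holds because no coordinate equals one in all $k$ vectors.

Let $\mathscr Tg(C_1)=\mathbb E[g(C_1')\mid C_1]$. The functions $\chi_S=\prod_{\omega\in S}(b_\omega-p)/\sqrt{p(1-p)}$ form an orthonormal basis of $L^2(\nu)$. The operator $\mathscr T$ sends $\chi_S$ to $\rho^{|S|}$ times the corresponding basis function of $L^2(\nu_1)$, where
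$$\rho^2=\frac{p(1-p_1)}{p_1(1-p)}<1 .$$
By (10), $|\mathcal W(g_1,\dots,g_k)|\le\prod_\ell\|\mathscr Tg_\ell\|$. This proves (i). Changing one argument at a time proves (iii) with $\eta=k\rho^{d+1}$.

*The design.* Put $\alpha=(p^k-\lambda_0)^2/k$ and draw $B_1,\dots,B_M$ independently from $\nu$. By Hoeffding's inequality, the overlap is below $\lambda_0$ with probability at most $M^ke^{-2K(p^k-\lambda_0)^2}$, which tends to zero.

Let $d=\lfloor\tau K\rfloor$ with $0<\tau<1/2$, and put $L=\max\{p/(1-p),(1-p)/p\}$. The empirical Gram matrix $\hat G$ of $(\chi_S)_{|S|\le d+1}$ satisfies
$$\mathbb E\|\hat G-I\|_F^2\le\frac1M\max_b\Big(\sum_{|S|\le d+1}\chi_S(b)^2\Big)^2\le\exp\big\{K\,[\,2H(\tau)+2\tau\log L-\alpha+o(1)\,]\big\}.$$
For a small fixed $\tau$ this tends to zero. Hence (9) holds with some $\delta\to0$, with probability tending to one. Fix a realization with both properties and apply Lemma A.2. □

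### A.4 Proof of Theorem 3.4

*Upper bounds.* On $\mathcal P(\psi,f)$ we have $\mathbb V[\psi]\le1$ and $\mathbb E(\mathscr F_r-\mathscr F_\emptyset)^2\le4$. If $\epsilon_k(\lambda)>0$, Lemma 3.1 and Theorem 3.2 give $\mathbb V[\psi^h]\le C_k/\epsilon_k(\lambda)$. The estimator $0$ always has risk at most one.

*The design.* Fix $0<\lambda_0<\lambda_k^\star$ and take $r_\omega$, $\Delta$ and $\eta$ from Lemma A.3. Put $\epsilon=(\lambda-\lambda_0)_+/(1-\lambda_0)$, and let
$$R=\begin{cases}[M]&\text{with probability }\epsilon,\\ r_\omega\text{, with }\omega\text{ uniform on }[K],&\text{with probability }1-\epsilon.\end{cases} \tag{11}$$
Its overlap is at least $\epsilon+(1-\epsilon)\lambda_0\ge\lambda$.

*The components.* By multilinearity,
$$w(r):=\Delta(\mathbf 1_r,\dots,\mathbf 1_r)=\sum_{s\subseteq r}w_s$$
for coefficients $w_s$ indexed by $1\le|s|\le k$. We have $|w(r)|\le1$ and $|w(r\cap r_\omega)|\le\eta$ for all $r$, and $w([M])\to1$.

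Let $\xi_0\sim\mathcal N(\vartheta,1)$ and $\xi_1,\dots,\xi_K\sim\mathcal N(0,1)$ be independent. Set
$$y_s=w_s\Big(\xi_0+\frac1{K\eta}\sum_{\omega=1}^K\xi_\omega\,\mathbb I(s\subseteq r_\omega)\Big).$$
For every $r$,
$$\sum_{s\subseteq r}y_s=\xi_0w(r)+\frac1{K\eta}\sum_\omega\xi_\omega w(r\cap r_\omega),\qquad\mathbb E\Big(\sum_{s\subseteq r}y_s\Big)^2\le1+\vartheta^2+\frac1K. \tag{12}$$

*The modalities.* We use additive secret sharing to make $y_s$ visible only when $s\subseteq R$. Let $\Phi$ be the standard normal distribution function. Given $\xi$, and independently for each $s$, draw shares $(U_{s,j})_{j\in s}$ uniformly from $[0,1)^s$ subject to $\sum_jU_{s,j}=\Phi(y_s)$ modulo one. Any proper subfamily of these shares is uniform and independent of $\xi$.

Let $X_j=(U_{s,j})_{s\ni j}$, and let the imputation $f_j$ be an extra symbol $*$. Define
$$\psi=\sum_s\Phi^{-1}\Big(\sum_{j\in s}U_{s,j}\bmod1\Big),$$
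where a term is zero if it involves $*$ or is undefined. Then $\psi$ has order $k$, $\mathscr F_r=\sum_{s\subseteq r}y_s$ and $\mathbb E\psi=\vartheta w([M])$.

The conditional law of $Z_{r_\omega}$ given $\xi$ depends only on $(y_s)_{s\subseteq r_\omega}$. Hence it depends only on
$$\xi_0+\xi_\omega/(K\eta)\qquad\text{and}\qquad(\xi_{\omega'})_{\omega'\ne0,\omega}. \tag{13}$$

*Parts (a) and (c).* Take $\vartheta=0$ and $g=\mathbb E[\xi_0\mid Z]$. Then $\mathbb E[\psi g]=w([M])$ and $\mathbb Eg^2\le1$. By (13),
$$\mathbb E(A_{r_\omega}g)^2\le\frac1{1+(K\eta)^{-2}}\le K^2\eta^2 .$$
Divide $\psi$ by $\sqrt{1+1/K}$. By (12) the law then lies in $\mathcal P(\psi,f)$, and (1) gives
$$V\ge\frac{1-o(1)}{\epsilon+K^2\eta^2}.$$
Let $K\to\infty$ and then $\lambda_0\uparrow\lambda_k^\star$. Since $\epsilon\to\epsilon_k(\lambda)$, this proves (a). For (c), take $\lambda_0=\lambda$, so that $\epsilon=0$, and recall that $\eta\le e^{-\alpha'K}$ and $M=\lceil e^{\alpha K}\rceil$.

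*Part (b).* Divide the original $\psi$ by $\sqrt{2+1/K}$, so that all laws with $|\vartheta|\le1$ lie in $\mathcal P(\psi,f)$. By (13) and data processing, the Kullback–Leibler divergence between the samples at $\vartheta$ and $-\vartheta$ is at most $2N\vartheta^2(\epsilon+K^2\eta^2)$. Choose
$$\vartheta^2=\min\Big\{1,\frac1{4N(\epsilon+K^2\eta^2)}\Big\}.$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

The two targets are $\pm\theta$, with $\theta^2=(1/2-o(1))\vartheta^2$. Since $(\hat\theta-\theta)^2+(\hat\theta+\theta)^2\ge2\theta^2$, the average of the two risks is at least $\theta^2/2$. Taking the same two limits proves (b). □

### A.5 Proof of Theorem 4.1

*Upper bound.* On $\mathcal G$ we have $I/4\preceq\mathbb E[ZZ^T]\preceq2I$. The influence function is $\psi=(u^TZ)(v^TZ)$, where $v^TZ=Y-W^T\beta$. Here $\|u\|\le4$ and $\|v\|^2\le4\,\mathbb E(v^TZ)^2\le4\,\mathbb EY^2\le8$.

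With zero imputation, $\mathscr F_r$ is obtained by setting some coordinates of $u$ and $v$ to zero. Sub-Gaussianity and Cauchy–Schwarz give $\mathbb E\mathscr F_r^2\le C$. The estimator is a smooth function of finitely many sample means, and by the delta method its influence function is $\psi^h$. Apply Theorem 3.2 and Lemma 3.1, noting that $\epsilon_2(\lambda)=(4\lambda-1)_+/3$.

The lower bounds follow from the next lemma, in which $D_\omega=D_{r_\omega}$.

**Lemma A.4.** *Let $\Delta$ be a symmetric $M\times M$ matrix with $\|\Delta\|=1$ and $\max_\omega\|D_\omega\Delta D_\omega\|\le\eta$, where $\eta>0$. Consider the design (11) with any $\epsilon\in[0,1]$, and put $\mathcal I=\epsilon+K^2\eta^2$. Then $\mathcal V^{\rm reg}(\pi)\ge c/\mathcal I$, and the minimax mean squared error over $\mathcal G$ is at least $c\min\{1,1/(N\mathcal I)\}$.*

*Proof.* After changing the sign of $\Delta$ if necessary, take a unit vector $a$ with $\Delta a=a$. Let $\xi_0,\dots,\xi_K$ be independent with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. Its location score $\ell(x)=4x/(1-x^2)$ satisfies $\mathbb E\ell=0$, $\mathbb E[\xi\ell(\xi)]=1$ and $\mathbb E\ell^2=10$.

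For $|\vartheta|\le1$ put
$$S=\frac18\Big\{(\xi_0+\vartheta)\Delta+\frac1{K\eta}\sum_\omega\xi_\omega D_\omega\Delta D_\omega\Big\},\qquad\text{so that }\|S\|\le\frac38 .$$
Given $\xi$, let $(Y,T,X)$ be centered Gaussian with covariance
$$\begin{pmatrix}1&0&a^T/4\\0&1&a^T/4\\a/4&a/4&I+S\end{pmatrix}.$$
This matrix is within $\sqrt2/4+3/8<3/4$ of the identity, so the mixture belongs to $\mathcal G$. The covariance of $X$ is $I+\vartheta\Delta/8$. Solving the normal equations in the span of $T$ and $a^TX$ gives
$$\beta_1=-\frac1{15+2\vartheta}.$$

Take $\vartheta=0$ and $g=\mathbb E[\ell(\xi_0)\mid Z]$. The $X$-blocks of $u$ and $v$ both equal $-4a/15$. Therefore
$$\mathbb E[\psi g]=\frac18\Big(\frac4{15}\Big)^2=\frac2{225},\qquad\mathbb Eg^2\le10 .$$
The matrix $D_\omega SD_\omega$ depends on $(\xi_0,\xi_\omega)$ only through $\xi_0+\xi_\omega/(K\eta)$. So for bounded $\varphi$, the smooth function $\xi\mapsto\mathbb E[\varphi(Z_{r_\omega})\mid\xi]$ has $\xi_0$-derivative equal to $K\eta$ times its $\xi_\omega$-derivative. Integration by parts gives
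$$A_{r_\omega}g=K\eta\,\mathbb E[\ell(\xi_\omega)\mid Z_{r_\omega}].$$
Hence $\mathbb E(A_{r_\omega}g)^2\le10K^2\eta^2$, and (1) yields $V\ge(2/225)^2/(10\,\mathcal I)$.

For the minimax bound, note that shifting the density of a $\xi$ by $x$ changes it by at most $10x^2/4$ in squared Hellinger distance. On pattern $r_\omega$, the parameter $\vartheta$ acts as a shift of $\xi_\omega$ by $K\eta\vartheta$. So the samples at $0$ and $\vartheta$ have squared Hellinger distance at most $\frac52N\mathcal I\vartheta^2$.

With $\vartheta=\min\{1,(10N\mathcal I)^{-1/2}\}$, their total variation distance is at most $1/2$, while the two values of $\beta_1$ differ by at least $\vartheta/128$. The two-point argument of Section A.4 finishes the proof. □

Now apply Lemma A.3 with $k=2$. For large $K$, its bilinear form is represented by a symmetric matrix with norm between $1/2$ and $1$. Normalizing this matrix at most doubles $\eta$. Take $\epsilon$ as in Section A.4, let $K\to\infty$, and then let $\lambda_0\uparrow1/4$. Then $\mathcal I\to\epsilon_2(\lambda)$, and Lemma A.4 gives both lower bounds in Theorem 4.1. □

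### A.6 Proof of Theorem 4.2

*Part (a).* Lemma 3.1 gives $\gamma_2\ge2m/K-1$. Apply Theorem 4.1.

*Part (b).* Let $\nu$ be uniform on the $m$-subsets of $[K]$, identified with their indicator vectors. The $B_j$ are independent draws from $\nu$. Put $x_{ij}=|B_i\cap B_j|$, so that $\lambda_{ij}=x_{ij}/K$, and let $x$ have the law of $x_{12}$. Then
$$\mathbb P(x=0)=\binom{K-m}m\Big/\binom Km=e^{-K\iota(p)+o(K)} .$$
In particular $\iota(p)\le H(p)$, so $\tau<p$.

*Overlap.* We have $\mathbb P(x=i)\le\mathbb P(x=0)\binom Ki\{m/(K-2m)\}^i$. Since $2\alpha<\iota(p)$, it follows that $M^2\,\mathbb P(x\le\lambda K)\to0$ for a small fixed $\lambda\in(0,p)$. This proves the overlap claim.

*Facts about the Johnson scheme.* We use the following standard facts (Delsarte, 1973). For $0\le\ell\le m$, the space $\mathcal E_\ell$ has dimension $\binom K\ell$, and $\mathcal E_m=L^2(\nu)$. The orthogonal complement of $\mathcal E_{\ell-1}$ in $\mathcal E_\ell$ has dimension
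$$n_\ell=\binom K\ell-\binom K{\ell-1}\ge\frac1K\binom K\ell .$$
Its reproducing kernel is $n_\ell\,\zeta_\ell(|b\cap b'|)$, where $\zeta_\ell$ is a polynomial of degree $\ell$ with $\zeta_\ell(m)=1$. It is an eigenspace of the operator that averages over the sets disjoint from a given set, with eigenvalue
$$\phi_\ell=\zeta_\ell(0)=(-1)^\ell\prod_{i<\ell}\frac{m-i}{K-m-i}.$$
The moduli $|\phi_\ell|$ decrease in $\ell$. By a Riemann sum,
$$\phi_d^{-2}=M^{\kappa+o(1)}\qquad\text{whenever }d/K\to\tau. \tag{14}$$

*Lower bound.* Let $\mathcal W(g_1,g_2)=\mathbb E[g_1(C_1)g_2(C_2)]$ for a uniformly random disjoint pair of $m$-sets $(C_1,C_2)$. It satisfies (i)–(iii) of Lemma A.2 with $\eta=|\phi_{d+1}|$. Let $d<m$ be the largest integer with $n:=\binom K{d+1}\le M/K^2$. Then $d/K\to\tau$.

The matrix Chernoff inequality (Tropp, 2012) concerns $M$ independent positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $n$. For $0<\delta<1$, their average is within $\delta$ of $I$ with probability at least $1-2ne^{-\delta^2M/(3n)}$.

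The values of an orthonormal basis of $\mathcal E_{d+1}$ at any point have squared length $n$. Hence (9) holds with $\delta=1/8$, with probability tending to one. Lemma A.2, followed by normalization and Lemma A.4 with $\epsilon=0$, gives
$$\mathcal V^{\rm reg}(\pi_K)\ge\frac c{K^2\phi_{d+1}^2}=M^{\kappa+o(1)} .$$

*Upper bound.* For a matrix $L$, let $\|L\|_{\rm fac}$ be its factorization norm. This is the infimum of $\max_i\|\xi_i\|\max_j\|\xi_j'\|$ over vectors with $L_{ij}=\langle\xi_i,\xi_j'\rangle$. It is a norm, and it is at most the largest Euclidean norm of a row.

For such a factorization, any law in $\mathcal G$ and any pattern $r$, expand the inner product in coordinates $l$. Sub-Gaussianity and Cauchy–Schwarz give
$$\Big\|\sum_{i,j\in r}u_iv_jL_{ij}X_iX_j\Big\|_{L^2}\le C\sum_l\Big(\sum_iu_i^2\xi_{il}^2\Big)^{1/2}\Big(\sum_jv_j^2\xi_{jl}'^2\Big)^{1/2}\le C\|u\|\|v\|\max_i\|\xi_i\|\max_j\|\xi_j'\| .$$
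For $h\equiv1$, the terms of $\psi^h$ that involve $Y$ or $T$ have total $L^2$ norm $O(1/p)$. It therefore suffices to show that
$$\big\|[1/x_{ij}]\big\|_{\rm fac}\le M^{\kappa/2+o(1)}. \tag{15}$$

Now let $d$ be the smallest integer with $n_d\ge M$. Again $d/K\to\tau$. For a polynomial $q$, write $\|q\|^2=\mathbb E\,q(x)^2$. By the kernel formula, the $\zeta_\ell$ are orthogonal with $\|\zeta_\ell\|^2=1/n_\ell$, and $[\zeta_\ell(x_{ij})]$ is a Gram matrix of unit vectors. So for $q=\sum_{l\le\ell}q_l\zeta_l$ with $\ell\le d$,
$$\max\big\{|q(0)|,\ \|[q(x_{ij})]\|_{\rm fac}\big\}\le\sum_l|q_l|\le\binom K\ell^{1/2}\|q\| .$$
For large $K$ we have $\mathbb P(x=0)\binom Kd\le1/2$. Splitting according to whether $x=0$ then gives $\|q\|^2\le\frac12\|q\|^2+\|xq\|^2$. Hence
$$\|[q(x_{ij})]\|_{\rm fac}\le\sqrt2\,\binom K\ell^{1/2}\|xq\|. \tag{16}$$

Put $g_\ell=\zeta_\ell/\phi_\ell$, so that $g_0=1$ and $g_\ell(0)=1$. For $x\ge1$,
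$$\frac1x=\sum_{\ell<d}\frac{g_\ell(x)-g_{\ell+1}(x)}x+\frac{g_d(x)}x .$$
The $\ell$th summand is a polynomial of degree $\ell$. Both $\|g_\ell\|$ and $\|g_{\ell+1}\|$ are at most $\sqrt K\binom K\ell^{-1/2}/|\phi_d|$. By (16), each summand contributes at most $\sqrt{8K}/|\phi_d|$ to the factorization norm.

For the last term, condition on $B_i$. The variables $\zeta_d(x_{ij})^2$, $j\ne i$, are independent, lie in $[0,1]$, and have total mean at most $M/n_d\le1$. Their sum exceeds $K$ with probability at most $e^{e-1-K}$. Since $\alpha<1$, a union bound over $i$ applies. With probability tending to one, all $x_{ij}\ge1$ and every row of $[g_d(x_{ij})/x_{ij}]$ has norm at most $\sqrt{K+1}/|\phi_d|$.

Adding these bounds gives $\|[1/x_{ij}]\|_{\rm fac}\le CK^{3/2}/|\phi_d|$. By (14), this is (15).

*Part (c).* As $p\to0$ we have $\iota(p)\sim p^2$ and $\alpha=H(\tau)\sim\tau\log(1/\tau)$. Hence $\log(1/\tau)\sim2\log(1/p)$ and $\tau=o(p)$. It follows that
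$$\kappa\sim\frac{2\tau\log(1/p)}{\tau\log(1/\tau)}\to1.\qquad\square$$
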